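# A Short Proof of the Strong Consistency of Linear Discriminant Analysis for Elliptical Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear discriminant analysis is strongly consistent when the classes are equally probable and their densities are translates of one elliptical density with a nonincreasing generator and finite second moments. A proof is given that uses only the strong law of large numbers and dominated convergence. It contains the theorem of Velilla and Hernández (2002), who also assume that the generator is continuous, positive and strictly decreasing. The same argument yields their two theorems on reduced rank rules. It shows in addition that, in this model, a reduced rank rule is consistent whenever it keeps at least as many coordinates as the rank of the between groups matrix.

*AMS subject classification:* 62H30.

*Key words and phrases:* Bayes error, canonical coordinates, elliptical densities, strong consistency.

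## 1. INTRODUCTION

Let $x\in\mathbb R^p$ be a vector of features and $G\in\{1,\dots,k\}$ the label of its class. Throughout, the labels are equally probable, and $x$ has density $f_i$ given $G=i$. A rule is a Borel map $\ell:\mathbb R^p\to\{1,\dots,k\}$. Its probability of error is

$$L[\ell]=P[\ell(x)\ne G]=1-\frac1k\int f_{\ell(x)}(x)\,dx, \tag{1}$$

where integrals with no stated domain are over $\mathbb R^p$. The least possible value of (1) is the Bayes error

$$L^*=1-\frac1k\int\max_j f_j(x)\,dx. \tag{2}$$

A sample rule $\hat\ell_n$ is built from the first $n$ terms of a sequence $(x_1,G_1),(x_2,G_2),\dots$ of independent copies of $(x,G)$. Its conditional probability of error $L_n=L[\hat\ell_n]$ is obtained from (1) with the data held fixed. The rule is *strongly consistent* if $L_n\to L^*$ almost surely (a.s.).

The main theorem of Velilla and Hernández (2002), hereafter VH, states that *linear discriminant analysis* (LDA) is strongly consistent for elliptical classes with a common dispersion matrix, finite second moments, and a continuous, positive, strictly decreasing generator. The purpose of this paper is to prove it more simply. Section 2 defines the rules and reviews earlier arguments. Section 3.1 contains the proof. Sections 3.2 and 4 apply it to reduced rank rules, so that Theorems 1, 2 and 3 below contain the theorems of VH with the same numbers. Section 5 offers closing remarks, and Section 6 verifies the routine convergences.

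## 2. BACKGROUND AND MOTIVATION

Let $n_i$ and $\bar x_i$ be the size and the mean of the sample from class $i$, and let $\bar x$ be the overall mean. The pooled dispersion matrix and the between groups matrix are

$$S=\frac1{n-k}\sum_{j=1}^n(x_j-\bar x_{G_j})(x_j-\bar x_{G_j})',\qquad \hat B=\sum_{i=1}^k\frac{n_i}{n}(\bar x_i-\bar x)(\bar x_i-\bar x)'.$$

For a positive definite (p.d.) matrix $A$, write $\|v\|_A^2=v'A^{-1}v$. The LDA rule of Fisher (1936) and Rao (1948) takes for $\hat\ell_n(x)$ a label $i$ that minimizes $\|x-\bar x_i\|_S$, with ties broken in any measurable way.

Let $\hat\lambda_1\ge\dots\ge\hat\lambda_p$ be the eigenvalues of $\hat M=S^{-1/2}\hat BS^{-1/2}$, with orthonormal eigenvectors $\hat\gamma_j$, and put $\hat P_r=\sum_{j\le r}\hat\gamma_j\hat\gamma_j'$. The *reduced rank* (RLDA) rule with $r$ coordinates takes for $\hat\ell_{r,n}(x)$ the smallest $i$ that minimizes the Euclidean norm

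$$\|\hat P_rS^{-1/2}(x-\bar x_i)\|. \tag{3}$$

Its conditional probability of error is denoted by $L_n(r)$. If some $n_i=0$ or $S$ is not p.d., these rules may be defined arbitrarily.

Earlier proofs of consistency follow two routes.

The first route goes through *density estimates*, as in Van Ryzin (1966) and Glick (1972), and it is the one taken by VH. They rewrite LDA as a plug-in rule for estimated elliptical densities and bound $L_n-L^*$ by $L^1$ distances, using an inequality of Devroye and Györfi (1985). They then deduce $L^1$ convergence from pointwise convergence, using Scheffé's identity and a lemma of Glick (1974).

The second route bounds $L_n-L^*$ by the probability of *disagreement* with a Bayes rule, which requires control of the decision boundaries. Feng (2026, proof of Proposition 5.1) argues in this way for two groups. Luo and Qi (2015) compare the boundaries pair by pair for several normal groups with separated means, and obtain rates in growing dimension.

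The proof below needs neither density estimates nor boundaries. It rests on one observation: at every point $x$, including points on a boundary, the label chosen by LDA is optimal for all large $n$. The label need not converge, because (1) depends only on the density attached to it.

The ingredients are classical. That a limit of minimizers is a minimizer is the elementary case of the maximum theorem of Berge (1963). Deriving consistency of a classifier from pointwise convergence is an idea that goes back to Fix and Hodges (1951). The description of RLDA by projected centroids in Section 3.2 appears in Campbell (1984) and Hastie and Tibshirani (1996). A related journal article, Velilla and Hernández (2005), was not available for comparison, and all references to VH concern the working paper.

## 3. STRONG CONSISTENCY

The model is

$$f_i(x)=|\Sigma|^{-1/2}\,g[(x-\mu_i)'\Sigma^{-1}(x-\mu_i)],\qquad i=1,\dots,k, \tag{4}$$

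where $\Sigma$ is p.d., $g:[0,\infty)\to[0,\infty)$ is nonincreasing, and $\int_0^\infty t^{p/2}g(t)\,dt<\infty$. The vectors $\mu_i$ need not be distinct.

Class $i$ has mean $\mu_i$ and covariance matrix $W=a\Sigma$, for a constant $a>0$. Hence $f_i(x)=h(x-\mu_i)$, where $h(v)=|\Sigma|^{-1/2}g(a\|v\|_W^2)$ is a nonincreasing function of $\|v\|_W$. By the strong law of large numbers (Appendix 6.1), with probability one

$$n_i/n\to1/k,\qquad \bar x_i\to\mu_i\quad(i=1,\dots,k),\qquad S\to W. \tag{5}$$

### 3.1 Strong consistency of LDA

**Theorem 1.** *For equally probable classes that follow model (4), the LDA rule is strongly consistent.*

**Proof.** Fix a data sequence that satisfies (5), and a point $x$. Suppose that $\hat\ell_n(x)=i$ for infinitely many $n$. For these $n$,

$$\|x-\bar x_i\|_S\le\|x-\bar x_j\|_S\quad\text{for all } j.$$

In the limit, $\|x-\mu_i\|_W\le\|x-\mu_j\|_W$ for all $j$, so $f_i(x)=\max_jf_j(x)$. There are only $k$ labels, so from some $n$ on every label chosen at $x$ is one that is chosen infinitely often. Thus

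$$f_{\hat\ell_n(x)}(x)=\max_jf_j(x)\quad\text{for all large } n.$$

The left side is at most $f_1(x)+\dots+f_k(x)$. By (1), (2) and dominated convergence, $L_n\to L^*$. ∎

The data sequence is fixed before the point $x$, so the only exceptional set is the one on which (5) fails. Continuity, positivity and strict monotonicity of $g$ play no part. For instance, the theorem covers classes that are uniform on translates of an ellipsoid, which the assumptions of VH exclude.

### 3.2 Asymptotic properties of RLDA

The proof of Theorem 1 used nothing about the estimators except their limits. It therefore gives the following deterministic statement.

**Proposition 1.** *Let $h$ and $W$ be as in model (4). Suppose that $m_{i,n}\to m_i$ in $\mathbb R^p$ for each $i$, and that the p.d. matrices $A_n$ converge to $W$. If the rule $\ell_n$ chooses at each $x$ a label that minimizes $\|x-m_{i,n}\|_{A_n}$, then*

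$$\int h(x-m_{\ell_n(x)})\,dx\to\int\max_jh(x-m_j)\,dx.$$

**Proof.** In the proof of Theorem 1, replace $\bar x_i$, $S$, $\mu_i$ and $f_i$ by $m_{i,n}$, $A_n$, $m_i$ and $h(\cdot-m_i)$. ∎

To apply this to RLDA, define the projected centroids

$$\bar x_i^{(r)}=\bar x+S^{1/2}\hat P_rS^{-1/2}(\bar x_i-\bar x).$$

By Pythagoras' theorem,

$$\|x-\bar x_i^{(r)}\|_S^2=\|\hat P_rS^{-1/2}(x-\bar x_i)\|^2+\|(I-\hat P_r)S^{-1/2}(x-\bar x)\|^2. \tag{6}$$

The last term does not involve $i$, so RLDA chooses a nearest projected centroid. The displacement of the centroids satisfies

$$\sum_{i=1}^k\frac{n_i}n\|\bar x_i-\bar x_i^{(r)}\|_S^2=\operatorname{tr}[(I-\hat P_r)\hat M]=\sum_{j>r}\hat\lambda_j. \tag{7}$$

For the population, put

$$\mu=\frac1k\sum_i\mu_i,\qquad B=\frac1k\sum_i(\mu_i-\mu)(\mu_i-\mu)',\qquad M=W^{-1/2}BW^{-1/2},$$

and let $r_0$ be the rank of $B$. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $M$, set $\lambda_{p+1}=0$, and fix corresponding orthonormal eigenvectors $\gamma_j$. Define $P_r$, $\mu_i^{(r)}$ and the rule $\ell_r$ as their sample counterparts, with $\gamma_j,\mu_i,\mu,W$ in place of $\hat\gamma_j,\bar x_i,\bar x,S$. Put $L_r=L[\ell_r]$. (VH use $\Sigma$ instead of $W$, which only multiplies the eigenvalues by $a$.)

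Identities (6) and (7) hold for the population too, with weights $1/k$. By Appendix 6.2, whenever (5) holds,

$$\hat\lambda_j\to\lambda_j\ \text{ for all } j,\qquad \hat P_r\to P_r\ \text{ if }\lambda_r>\lambda_{r+1}. \tag{8}$$

In the remaining proofs, a data sequence that satisfies (5) is fixed.

**Proposition 2.** *Under the assumptions of Theorem 1, let $r_n\in\{1,\dots,p\}$ be possibly data dependent, with $r_n\ge r_0$ for all large $n$ a.s. Then the RLDA rule with $r_n$ coordinates is strongly consistent.*

**Proof.** For $r=r_n$ and $n$ large, (7) is at most $\sum_{j>r_0}\hat\lambda_j$, which tends to $0$ by (8). Together with (5), this gives $\bar x_i^{(r_n)}\to\mu_i$ for every $i$. By (6), Proposition 1 applies with $m_i=\mu_i$, and its conclusion is $L_n(r_n)\to L^*$. ∎

With fewer than $r_0$ coordinates, the limit is the Bayes error of the problem in which the class means have been projected.

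**Theorem 2.** *Under the assumptions of Theorem 1, let $r_0\ge1$.*

*(i) If $1\le r\le r_0$ and $\lambda_r>\lambda_{r+1}$, then $L_n(r)\to L_r$ a.s.*

*(ii) $L_{r_0}=L^*$. If $g$ is strictly decreasing, then $L_1>L_2>\dots>L_{r_0}$, for every choice of the eigenvectors $\gamma_j$.*

**Proof.** If a rule is invariant under translation by $\mu_i-\nu$, then the integrals of $h(x-\mu_i)$ and $h(x-\nu)$ over its $i$th region are equal. For $s\le r$, the rule $\ell_s$ is invariant under translation by $\mu_i-\mu_i^{(r)}$, because $P_s(I-P_r)=0$. Hence (1) gives

$$k(1-L_s)=\int h\big(x-\mu^{(r)}_{\ell_s(x)}\big)\,dx,\qquad s\le r. \tag{9}$$

(This identity corresponds to Proposition 2 of VH.) When $s=r$, the population version of (6) shows that the integrand equals $\max_jh(x-\mu_j^{(r)})$.

(i) Put $\nu_{i,n}=\mu+S^{1/2}\hat P_rS^{-1/2}(\mu_i-\mu)$. By (5) and (8), both $\nu_{i,n}$ and $\bar x_i^{(r)}$ converge to $\mu_i^{(r)}$. Since $\hat P_rS^{-1/2}(\mu_i-\nu_{i,n})=0$, the rule (3) is invariant under translation by $\mu_i-\nu_{i,n}$. Therefore

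$$k[1-L_n(r)]=\sum_i\int_{\{\hat\ell_{r,n}=i\}}h(x-\nu_{i,n})\,dx=\int h\big(x-\mu^{(r)}_{\hat\ell_{r,n}(x)}\big)\,dx+o(1).$$

The last step uses continuity of translation in $L^1$, that is, $\int|h(x-v)-h(x)|\,dx\to0$ as $v\to0$ for any integrable $h$ (Folland 1999, Proposition 8.5). By (6) and Proposition 1, the last integral in the display converges to $\int\max_jh(x-\mu_j^{(r)})\,dx=k(1-L_r)$.

(ii) The population version of (7) gives $\mu_i^{(r_0)}=\mu_i$, so $L_{r_0}=L^*$ by (9) and (2). Now let $g$ be strictly decreasing and $2\le r\le r_0$. By (9),

$$k(L_{r-1}-L_r)=\int\Big[\max_jh\big(x-\mu_j^{(r)}\big)-h\big(x-\mu^{(r)}_{\ell_{r-1}(x)}\big)\Big]dx,$$

and the integrand is nonnegative.

On any line $x=x_0+tW^{1/2}\gamma_r$, the rule $\ell_{r-1}$ has a constant value $i$. The numbers $c_j=\gamma_r'W^{-1/2}(\mu_j-\mu)$ have mean $0$ and mean square $\lambda_r>0$, so $c_j\ne c_i$ for some $j$. Along the line,

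$$\|x-\mu_i^{(r)}\|_W^2-\|x-\mu_j^{(r)}\|_W^2$$

is affine in $t$ with slope $2(c_j-c_i)\neq0$. It is therefore positive on a half-line, and so is the integrand. Fubini's theorem gives $L_{r-1}>L_r$. ∎

**Corollary 1.** *Under the assumptions of Theorem 1, with $g$ strictly decreasing, RLDA with a fixed number $r\in\{1,\dots,p\}$ of coordinates is strongly consistent if and only if $r\ge r_0$.*

**Proof.** Sufficiency is Proposition 2. Let $r<r_0$, and take a subsequence along which $L_n(r)$ tends to its lower limit. By Appendix 6.2, along a further subsequence the $\hat\gamma_j$ converge to an admissible choice of the $\gamma_j$. The condition $\lambda_r>\lambda_{r+1}$ served in Theorem 2(i) only to ensure $\hat P_r\to P_r$, which holds along this subsequence. Hence $\liminf L_n(r)=L_r$ for this choice of eigenvectors, and $L_r>L^*$ by Theorem 2(ii). ∎

VH leave the range $r_0<r<q=\min(k-1,p)$ undetermined, because $\hat P_r$ need not converge there. Their informal summary then lists $r_0$ and $q$ as the only consistent choices. Proposition 2 corrects that summary: every intermediate choice is consistent too, since the projected centroids converge even if the projections do not.

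## 4. CHOOSING THE NUMBER OF DIRECTIONS IN RLDA

The rank $r_0$ is unknown in practice. Assuming $r_0\ge1$, put

$$\hat q_r=\sum_{j\le r}\hat\lambda_j\Big/\sum_{j\le p}\hat\lambda_j,\qquad q_r=\sum_{j\le r}\lambda_j\Big/\sum_{j\le p}\lambda_j,$$

with $\hat q_0=q_0=0$. For a threshold $C\in(0,1]$, let $\hat r$ be the least $r$ such that $\hat q_r\ge C$. This is the selection rule of VH, since $\hat\lambda_j=0$ for $j>q$.

**Theorem 3.** *Under the assumptions of Theorem 1, let $r_0\ge1$ and $q_{r_0-1}<C\le1$. Then RLDA with $\hat r$ coordinates is strongly consistent. If $C<1$, then also $\hat r=r_0$ for all large $n$ a.s.*

**Proof.** By (8), $\hat q_{r_0-1}\to q_{r_0-1}<C$. Hence $\hat r\ge r_0$ for all large $n$, and Proposition 2 applies. If $C<1$, then $\hat q_{r_0}\to1>C$, so $\hat r\le r_0$ for all large $n$ as well. ∎

## 5. FINAL COMMENTS

The proof of Theorem 1 uses ellipticity in one place, to ensure that a nearest class mean belongs to a class of largest density. It uses the moment condition only to define $W$ and obtain (5).

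The argument is qualitative, with $p$ and $k$ fixed, and it gives no rate of convergence. The approximate statements of VH on unequal dispersion matrices are separate from their three theorems and are not treated here.

## 6. APPENDIX

### 6.1 Auxiliary convergences

Given $G=i$, the vector $u=\Sigma^{-1/2}(x-\mu_i)$ has density $g(u'u)$. In polar coordinates, $E\|u\|^2$ is a constant multiple of $\int_0^\infty t^{p/2}g(t)\,dt$, so it is finite. Spherical symmetry gives $Eu=0$ and $Euu'=aI$, with $a=E\|u\|^2/p>0$. Thus class $i$ has mean $\mu_i$ and covariance matrix $W=a\Sigma$.

The strong law, applied to $1\{G_j=i\}$ and to $x_j1\{G_j=i\}$, gives $n_i/n\to1/k$ and $\bar x_i\to\mu_i$ a.s. Applied to $x_jx_j'$, it gives

$$S=\frac n{n-k}\Big[\frac1n\sum_{j=1}^nx_jx_j'-\sum_{i=1}^k\frac{n_i}n\bar x_i\bar x_i'\Big]\to E(xx')-\frac1k\sum_{i=1}^k\mu_i\mu_i'=W\quad\text{a.s.}$$

This is (5). In particular, a.s. all $n_i$ are positive and $S$ is p.d. for large $n$.

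### 6.2 Eigenvalues and projections

This standard argument is needed only for RLDA. Under (5), $\hat B\to B$ and $S^{-1/2}\to W^{-1/2}$, so $\hat M\to M$. The $\hat\lambda_j$ are then bounded, and the $\hat\gamma_j$ are unit vectors. Hence every subsequence has a further subsequence along which all of them converge.

Passing to the limit in $\hat M=\sum_j\hat\lambda_j\hat\gamma_j\hat\gamma_j'$ gives a spectral decomposition of $M$ with ordered eigenvalues. All such decompositions have the same eigenvalues. When $\lambda_r>\lambda_{r+1}$, they also have the same projection $P_r$. This proves (8).
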